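# Percentile Optimization with Learning in Congested Queues and Ergodic Markov Decision Processes: The Exact Long-Horizon Price

Claude

*Autonomous unpublished manuscript*

A controller who learns while operating a system may wish to optimize the performance that can be promised with confidence $1-\epsilon$. We determine how much of this promise is lost by having to learn. We study finite discounted Markov decision processes with noisy rewards, transition probabilities bounded away from zero, and a separate unknown outcome distribution for each state-action pair. These include multi-class clearing queues with long backlogs. Candidate beliefs are point masses or have width $o(T^{-1/2})$, where $T$ is the effective horizon. Their means have a continuous density, and the induced density of the optimal gain is positive at its $\epsilon$-quantile. We prove that the optimal percentile falls short of its full-information value by $(C_\epsilon+o(1))\log T\,\log\log T$, and we identify $C_\epsilon$. For the queue, this is attained by a satisficing policy that depends on the ambiguity through a single number. When $C_\epsilon>0$ in the queue, the Bayes-optimal policy and UCB1 both lose at least a constant times $\log^2T$.

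*Key words*: Percentile Optimization, Learning, Satisficing, Multi-Class Queues

## 1. Introduction

A manager who does not know the service rates of a queueing system needs both protection against unfavorable rates and a way to learn the true ones. Bren and Saghafian (2018) combine these goals. They place a distribution over possible beliefs and optimize a percentile of the resulting expected cost over policies that learn. Their formulation raises a basic question: how should such a manager explore, and what does exploration cost?

For other objectives the answer is classical. In a bandit problem with horizon $T$, learning costs order $\log T$ at a fixed parameter (Lai and Robbins 1985) and order $\log^2T$ on average over a smooth prior (Lai 1987). We give the corresponding answer for the percentile objective. Our results cover ergodic Markov decision processes (MDPs) with noisy rewards and separately unknown state-action pairs, when beliefs are narrow and their means have a continuous density (Assumptions 1 and 2).

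The main insight is that only parameters whose optimal gain is close to its $\epsilon$-quantile $q$ affect the percentile. The controller may therefore act as if the optimal gain were known to equal $q$. An option that appears to deliver $q$ can be kept without examining the others.

We obtain three results. First, we find the optimal price of learning, including its constant (Theorem 1). The constant averages the minimum of three variances, which correspond to three ways of resolving a near-tie between two stationary policies. Second, for congested queues we give a simple policy that attains this price (Theorem 2). Third, we show that in such queues, whenever the constant is positive, every policy with small average regret pays a price of strictly larger order (Theorem 3).

Section 2 reviews related work and Section 3 gives the model. Sections 4 and 5 present the upper and lower bounds. Section 6 treats queues, and Section 7 concludes. All proofs are in the Appendix.

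## 2. Literature Review

Delage and Mannor (2007, 2010) developed percentile optimization for MDPs and proposed using it to guide exploration. Later work includes offline approximations (Lobo et al. 2023) and online methods that put posterior quantiles inside the Bellman recursion (Song et al. 2026). Bren and Saghafian (2018) relate percentile-optimal queueing policies to Bayesian ones, in a limit of frequent observations with fixed backlogs. Our limit is different, and we use none of their theorems. To our knowledge, even the order of the optimal price of learning under this objective was unknown.

The static link between chance constraints and the satisficing of Simon (1955) goes back to Charnes and Cooper (1963). Closest to our policies is the work on bandits with a known optimal mean. Lai and Robbins (1984) obtain bounded regret through sequential tests against that mean, and Bubeck et al. (2013) and Garivier et al. (2019) study the dependence on the gaps. (The proof of the logarithmic lower bound in Theorem 8 of Bubeck et al. was withdrawn in an erratum; see Garivier et al.) Feng et al. (2024) and Hajiabolhassan and Ortner (2025) treat bandits and MDPs with a given aspiration level. Here the aspiration level arises from the objective, and we obtain matching constants.

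We borrow several tools. Tests with iterated-logarithm sample sizes are due to Farrell (1964) and Robbins and Siegmund (1974). Our averaging over scales follows the idea behind the lower bounds of Farrell and of Chen and Li (2015). The decomposition of MDP regret into action gaps is that of Burnetas and Katehakis (1997). Our passage from percentiles to conditional expectations is a quantitative form of the quantile sensitivity formula of Gouriéroux et al. (2000).

## 3. The Control Problem with Parameter Ambiguity

Let $\beta$ be the discount factor, $T=1/(1-\beta)$, and $L=\log\log T$. All limits are as $T\to\infty$.

### 3.1. Congested Queues and Ergodic MDPs

In the discrete-time clearing system of Bren and Saghafian (2018), a server selects a class $i$ in each period and completes a service with unknown probability $\mu_i$. Each class $i$ customer costs $c_i$ per period. Let $R_t=c_i$ if a class $i$ customer leaves in period $t$, and $R_t=0$ if nobody leaves. From backlog $\mathbf X$, the expected discounted holding cost is $T\,\mathbf c\cdot\mathbf X-\beta TW$, where
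$$W=\mathrm E\sum_{t\ge0}\beta^tR_t .$$
We call the queue *congested* if $X_i\ge2T\log T$ for all $i$. Periods in which a class could be empty then contribute $O(1/T)$ to $W$, so we treat all classes as always available.

More generally, consider a finite MDP. Using a state-action pair $z$ produces an observed outcome, drawn from an unknown distribution $\theta_z$ on a finite set. The outcome determines the reward $R$ and the next state $S'$ through a known function. We write $W^\pi(\theta)$ for the value of $W$ under a policy $\pi$, which may be randomized and history-dependent.

**Assumption 1 (Ergodicity and Noise).** *For each pair $z$, every state is the next state of some outcome, and some two outcomes have the same next state but different rewards.*

The congested queue is the one-state case. We call a deterministic stationary policy a *rule*. When all outcome probabilities are positive, rule $k$ has stationary pair frequencies $\nu_k(z)$, a gain (long-run average reward) $g_k$, and a bias function $h_k$. Let $g^*=\max_kg_k$ and $\Delta_k=g^*-g_k$, and let $\Delta$ be the difference between the two largest gains. Define
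$$\Gamma_k(z)=\mathrm{Var}_z\big(R+h_k(S')\big),\qquad \sigma_k^2=\sum_z\nu_k(z)\Gamma_k(z).$$
Rules $k$ and $l$ are *adjacent* if they differ in exactly one state, where they use pairs $z_k$ and $z_l$. For such rules, put $\tilde\sigma_k^2=\nu_k(z_k)\Gamma_k(z_k)$, define $\tilde\sigma_l^2$ likewise, and let
$$\kappa=\min\{\sigma_k^2,\ \sigma_l^2,\ \tilde\sigma_k^2+\tilde\sigma_l^2\}.\tag{1}$$
Two rules whose gains exceed all others are always adjacent (Appendix A.1). We write $\kappa(\theta)$ for the value of (1) at that pair.

### 3.2. The Percentile Objective and the Price of Learning

A belief $\mathbf B$ is a distribution over $\theta$, and $W^\pi(\mathbf B)=\int W^\pi\,d\mathbf B$. The belief is random, with law $\mathbb P_{\mathbf B}$, and is not revealed to the policy. For a fixed $\epsilon\in(0,1)$, the objective is to maximize
$$Q^\pi=\sup\{x:\ \mathbb P_{\mathbf B}(W^\pi(\mathbf B)\ge x)\ge1-\epsilon\}.$$
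In the queue, this is equivalent to minimizing the $(1-\epsilon)$-percentile of expected holding cost.

**Assumption 2 (Narrow Beliefs, Continuous Ambiguity).** *The belief $\mathbf B$ is supported within a deterministic distance $\tau=o(T^{-1/2})$ of its mean $\xi$. The mean has a fixed continuous density $p$ on the product of outcome simplices, vanishing near the boundary. The density $f$ of $g^*(\xi)$, which is continuous, is positive at the $\epsilon$-quantile $q$ of $g^*(\xi)$.*

No independence is required. Point-mass beliefs give the criterion of Delage and Mannor (2010). Finite ambiguity sets are also allowed: take grids of mesh $o(T^{-1/2})$ and beliefs on the grid points neighboring $\xi$.

A controller who is told $\theta$ achieves the percentile $Tq+O(1)$ (Appendix A.1). We therefore define the *price of learning* of $\pi$ as
$$\mathcal P^\pi=Tq-Q^\pi .$$

We write $\mathrm E_y$ for expectation under $p$ conditioned on $g^*=y$. Fix $\gamma>0$ such that the set $\Theta$ on which all outcome probabilities are at least $\gamma$ contains a neighborhood of the support of $p$. Fix a constant $D$ exceeding $1+\mathrm{span}(R)+\mathrm{span}(h_k)$ and $1+\Gamma_k(z)$ on $\Theta$, for all $k$ and $z$.

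## 4. Asymptotically Optimal Policies under the Percentile Objective

**Theorem 1 (Exact Price of Learning).** *Under Assumptions 1 and 2,*
$$\inf_\pi\mathcal P^\pi=(C_\epsilon+o(1))\log T\,\log\log T,\qquad C_\epsilon=\lim_{u\downarrow0}\frac{\mathrm E_q\big[\kappa(\theta)\,1\{\Delta(\theta)\le u\}\big]}{2u}.$$
*The limit exists and is finite. It is positive if and only if $p$ is positive at some point where $g^*=q$ and exactly two rules are optimal.*

Near-ties determine the price. Resolving a gap $\Delta$ costs order $L/\Delta$, and integrating from $\Delta=T^{-1/2}$ gives the factor $\log T$. The three terms in (1) correspond to testing $k$ against $q$, testing $l$ against $q$, and comparing $k$ with $l$. The last option may spend time on whichever rule is worse, but it removes the noise that the two rules share.

Two routines implement these options. Set the aspiration level to $a=q-T^{-1/2}$, and let $\ell=(1+1/L)(L+2\log L)$. Durations are rounded up, and parameter estimates are projected onto $\Theta$.

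**Definition 1 (Satisficing Routine).** *Visit the rules cyclically in a given order. A visit to rule $k$ ends at the first $t\ge1$ such that the reward earned in its first $t$ periods is at most*
$$at-\sqrt{2v\ell t}-4D\ell .\tag{2}$$
*On the first visit to $k$, $v$ is a given number $v_k\le D$. On later visits, $v=D$. The default is $v_k=D$.*

**Definition 2 (Comparison Routine).** *The inputs are adjacent rules $k,l$, numbers $v_k,v_l\le D$, and $\eta\in(0,1/20]$. Hold one round for each resolution $d=L^{-1}(1+\eta)^{-r}\ge T^{-1/2}$, $r=0,1,\ldots$, using only that round's data.*

1. *Run each rule for $\sqrt L/d^2$ periods. If their average rewards differ by less than $d$, go to the next round. Otherwise call the higher one $i$ and the other $j$.*
2. *Run $i$ for $L^2/d^2$ periods, and form plug-in estimates $\hat g,\hat h$ of $g_i,h_i$. Then run $j$ for $n=2(1+6\eta)v_jL/d^2$ periods. Let $\Xi$ be the sum of $\hat g+\hat h(S_t)-R_t-\hat h(S_{t+1})$ over the periods of this run that use $z_j$. If $\Xi\ge(1-\eta)dn$, stop and return $i$.*

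*If the rounds run out, return either rule.*

We combine these into a policy $\pi_\eta$. With probability $1/L$, it runs the default satisficing routine from a uniformly random first rule. Otherwise, it chooses actions uniformly for $\sqrt L\log T$ periods and forms the empirical estimate $\hat\theta$. If no two rules have estimated gains exceeding all others by $\eta$, it runs the default satisficing routine. If two rules $k,l$ do, it selects one of three plans:

- **Plan $k$:** Run the satisficing routine in an order beginning $k,l$, with $v_k=\sigma_k^2+\eta$.
- **Plan $l$:** Do the same with $k$ and $l$ interchanged.
- **Plan 0:** Run the comparison routine with $v_j=\nu_j(z_j)\Gamma_i(z_j)+\eta$ for $\{i,j\}=\{k,l\}$. Then run the default satisficing routine from the rule it returns.

The plans have probabilities $\alpha_k,\alpha_l,\alpha_0$ proportional to $e^{-\sigma_k^2/\eta}$, $e^{-\sigma_l^2/\eta}$ and $e^{-(\tilde\sigma_k^2+\tilde\sigma_l^2)/\eta}$. The policy evaluates all these quantities at $\hat\theta$.

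**Proposition 1 (Upper Bound).** *Under Assumptions 1 and 2, $\mathcal P^{\pi_\eta}\le(C_\epsilon+O(\eta))L\log T$ for all large $T$.*

The rare random start matters when the first rule tried is slightly below $q$ and another is well above it. A small chance of starting with the better rule lifts the expected reward above the target.

## 5. A Matching Lower Bound

**Proposition 2 (Lower Bound).** *Under Assumptions 1 and 2, $\inf_\pi\mathcal P^\pi\ge(C_\epsilon-o(1))L\log T$.*

The proof examines a policy at an exact tie. It may almost always follow the first rule, almost always follow the second, or deviate substantially from both. At most scales, each behavior forces the corresponding cost in (1) at nearby parameters. Propositions 1 and 2, with $\eta\downarrow0$, give Theorem 1.

## 6. Application to Congested Multi-Class Queues

In the queue, rules are classes, $g_i=c_i\mu_i$, and $\sigma_i^2=\tilde\sigma_i^2=g_i(c_i-g_i)$. Neither the initial estimation nor the comparison routine is needed.

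Number the classes so that $c_1\le\dots\le c_n$. With probability $1-1/L$, the *satisficing $c\mu$ policy* runs the satisficing routine in this order, with $v_i=q(c_i-q)^++L^{-1/4}$. Otherwise it runs the default routine from a uniformly random class. One may take $D=\max_i(1+c_i+c_i^2)$, so the policy depends on $\mathbb P_{\mathbf B}$ and $\epsilon$ only through $q$.

**Theorem 2 (Satisficing $c\mu$ Optimality).** *In a congested queue satisfying Assumption 2, the satisficing $c\mu$ policy has price $(C_\epsilon+o(1))L\log T$. If the values $c_i\mathrm E[\mu_i\mid\mathbf B]$ are independent, with distribution functions $F_i$, and $\phi_i=F_i'(q)/F_i(q)$, then*
$$C_\epsilon=\frac{q\sum_{i<j}\phi_i\phi_j(c_i-q)}{\sum_i\phi_i}.$$

This policy may keep a class that meets the aspiration level even when a better class exists. The next result shows that such a sacrifice is necessary.

**Theorem 3 (Price of Conventional Learning).** *Consider a congested queue satisfying Assumption 2, with $C_\epsilon>0$. If a family of policies has average regret $\int(Tg^*-W^\pi)\,p\,d\theta=O(T^{\vartheta})$ for some $\vartheta\in[0,1/2)$, then $\mathcal P^\pi\ge c\log^2T$ for some $c>0$ and all large $T$. This applies to UCB1 and to the Bayes-optimal policy for $p$.*

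## 7. Conclusion

In the models studied here, a percentile objective changes the order of the cost of learning. In congested queues it makes satisficing asymptotically optimal. The results are asymptotic, and we claim no advantage at any particular horizon. We have not treated diffuse beliefs, backlogs that clear within the effective horizon, or parameters shared by different state-action pairs.

## Appendix: Proofs

Error terms are uniform over the parameters, gaps and policies under discussion. Constants may depend on the model and on $\eta$, except that the constant in $O(\eta)$ does not depend on $\eta$. The letter $c$ denotes a positive constant.

We use the Azuma, Pinsker and Kolmogorov inequalities. We also use the inequality of Freedman (1975): a martingale $M$ with $M_0=0$ and increments bounded by $D$ satisfies
$$\mathrm P(\exists t:\ M_t\ge x,\ \langle M\rangle_t\le V)\le\exp\Big(-\frac{x^2}{2V+2Dx/3}\Big).$$

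### A.1. Preliminaries

Let $H$ be independent of the process, with $\mathrm P(H>t)=\beta^t$. Then $\mathrm EH=T$ and $W=\mathrm E\sum_{t<H}R_t$. Since $\mathrm P(H>T^2)=O(e^{-T})$, we ignore periods after $T^2$ in upper bounds. On $\Theta$, the functions $\nu_k$, $g_k$ and $h_k$ (normalized at a fixed state) are smooth, and $\nu_k(z)\ge\gamma$ whenever $k$ uses $z$.

**Gaps.** For a pair $z$ at state $s$, put $G_k(z)=g_k+h_k(s)-\mathrm E_z[R+h_k(S')]$. This vanishes when $k$ uses $z$. Averaging under $\nu_l$ gives
$$g_k-g_l=\sum_z\nu_l(z)G_k(z).\tag{3}$$
Hence every nonoptimal rule has a better adjacent rule. It follows that two rules whose gains exceed all others are adjacent (if they tie, perturb $\theta$). Adjacent rules with equal gains have equal biases. If $k$ is optimal, then $G_k(z)\ge\Delta$ for every $z$ that $k$ does not use.

Let $N(z)$ count the uses of $z$ before $H$. For optimal $k$, telescoping gives, under every policy,
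$$W^\pi(\theta)=Tg^*-\mathrm E_\theta\Lambda_\theta+O(1),\qquad\Lambda_\theta=\sum_zG_k(z)N(z)\ge0.\tag{4}$$

Let $Z_j(t)$ count the periods before $t$ in which the action differs from that of rule $j$. For a function $F$ on pairs, the Poisson equation for rule $j$ has a solution of size $O(\|F\|_\infty)$. Therefore
$$\sum_{u<t}F(z_u)=t\langle\nu_j,F\rangle+O\big(\|F\|_\infty(1+Z_j(t))\big)+M_t,\tag{5}$$
where $M$ is a martingale with increments $O(\|F\|_\infty)$.

**Coordinates.** For each $z$, merge the two outcomes singled out in Assumption 1. Let $\zeta$ list the resulting probabilities, and let $m$ list the mean rewards. Then $(m,\zeta)$ are affine coordinates for $\theta$, in which we express all densities, and $g_k=\langle\nu_k(\zeta),m\rangle$.

Write $\theta+x\mathbf 1$ for the result of raising every $m_z$ by $x$. This raises every gain by $x$. Lebesgue measure thus factors as $\lambda_y(d\theta)\,dx$, with $\lambda_y$ carried by $\{g^*=y\}$. Consequently $f(y)=\int p\,d\lambda_y$ is continuous, and $\mathrm E_y$ is integration against $p\,d\lambda_y/f(y)$.

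The vectors $\nu_k$ of up to three distinct rules are linearly independent. Otherwise one would be a convex combination of the others, and would use two actions in some state. By compactness, up to three gains have a bounded joint density under $p$. Likewise, on the part of $\Theta\cap\{g^*=y\}$ where $k$ is optimal, $\Delta_l$ and $(\Delta_l,\Delta_j)$ have bounded densities under $\lambda_y$, for distinct $k,l,j$.

For adjacent $k,l$, let $\omega$ list all coordinates other than $m_{z_k}$ and $m_{z_l}$. Then $(g_k,g_l,\omega)$ are coordinates, with Jacobian $\nu_k(z_k)\nu_l(z_l)$. Define
$$\rho_{kl}(\omega)=\frac{p(q,q,\omega)\,1\{\text{all other gains are below }q\}}{f(q)\,\nu_k(z_k)\,\nu_l(z_l)}.$$
A third gain equals $q$ only for a null set of $\omega$. Dominated convergence on both sides of the tie gives
$$C_\epsilon=\sum_{\{k,l\}\text{ adjacent}}\int\kappa\,\rho_{kl}\,d\omega.\tag{6}$$
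Assumption 1 bounds $\kappa$ away from zero on $\Theta$, so (6) proves the last two assertions of Theorem 1.

**The benchmark.** Taylor's formula gives $\int g_k\,d\mathbf B=g_k(\xi)+O(\tau^2)$. Suppose $g^*(\xi)<y$ but $\int g^*d\mathbf B\ge y+1/T$. Then no single rule is optimal throughout the support of $\mathbf B$, so two gains at $\xi$ lie within $O(\tau)$ of $y$. This has probability $O(\tau^2)$. By (4), there is a constant $C_0$ such that
$$\mathbb P_{\mathbf B}(W^\pi(\mathbf B)\ge Ty+C_0)\le\mathbb P_{\mathbf B}(g^*(\xi)\ge y)+o(1/T).\tag{7}$$
This holds even for a controller who is told $\theta$. Taking $y=q+1/T$ gives $Q^\pi\le Tq+O(1)$. An informed controller attains this bound by using an optimal rule.

### A.2. The Two Routines

Let $N_k$ count the periods before $H$ in which rule $k$ is run.

**Lemma 1 (Satisficing).** *Let $k$ be optimal at $\theta\in\Theta$, with $g_k\ge a$.*

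*(i) A visit to $k$ with $v\ge\sigma_k^2+L^{-1/2}$ ends within $T^2$ periods with probability at most $6/L$.*

*(ii) The expected number of visits is $O(1)$. If $d=a-g_l>0$, then*
$$\mathrm EN_l\le2(\psi+o(1))L/d^2+O(L/d)$$
*with $\psi=3D$. If $v_k\ge\sigma_k^2+L^{-1/2}$, this holds with $\psi=v_l1\{l\text{ precedes }k\}$.*

*Proof.* In the first $t$ periods of a visit to any rule $j$, the reward differs from $tg_j+M_t$ by at most $D$. Here $M$ is a martingale with increments bounded by $D$ and $\langle M\rangle_t=\sum_{u<t}\Gamma_j(z_u)$.

(i) By (5) and the exponential supermartingale form of Azuma's inequality, $\langle M\rangle_t\le vt+\ell$ for all $t$, except with probability $e^{-c\sqrt L}$.

Put $u=L+2\log L$. Cover $[1,T^2]$ by at most $5L\log T$ blocks $[t_0,(1+1/L)t_0]$. Ending the visit within such a block requires $-M_t\ge\sqrt{2v\ell t_0}+3D\ell$. This is at least $\sqrt{2Vu}+Du$ for $V=v(1+1/L)t_0+\ell$. Freedman's inequality bounds each block's contribution by $e^{-u}=1/(L^2\log T)$. Summing proves (i).

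(ii) Truncate a visit to $l$ at a fixed time, and let $n$ be its expected length. Optional stopping, (2) and Jensen's inequality give
$$dn\le\sqrt{2v\ell n}+6D\ell\le dn/2+v\ell/d+6D\ell .$$
The untruncated visit therefore has expected length at most $2v\ell/d^2+12D\ell/d$, from any starting state.

The number of visits to $l$ is at most $1\{l\text{ precedes }k\}$ plus the number of completed visits to $k$. By (i), the latter has mean at most 2, and mean $O(1/L)$ when $v_k\ge\sigma_k^2+L^{-1/2}$. Since $\ell\sim L$, the claims follow. ∎

**Lemma 2 (Comparison).** *Let $g_k-g_l=\Delta>0$, and suppose $v_j\ge\nu_j(z_j)\Gamma_i(z_j)+\eta/2$ for $\{i,j\}=\{k,l\}$. The expected time for which the comparison routine runs $l$ is at most*
$$2(1+O(\eta))v_lL/\Delta^2+O(L^3).$$
*If $\Delta\ge2T^{-1/2}$, it returns $l$ with probability $o(1)$.*

*Proof.* Consider step 2, and let $N$ be the number of terms of $\Xi$. By (3),
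$$\Xi=N\,\frac{g_i-g_j}{\nu_j(z_j)}+M_n+\text{plug-in error},\qquad\langle M\rangle_n=N\,\Gamma_i(z_j).$$
By Azuma's inequality, (5) and smoothness, the following all hold except with probability $e^{-cL^2}$:

- the plug-in error is at most $\eta dn/8$ in absolute value;
- $N\ge(1-\eta/8)\nu_j(z_j)n$;
- $\langle M\rangle_n\le v_jn$.

If $g_i<g_j$, stopping then requires $M_n\ge(1-2\eta)dn$. Since $d\le1/L$ and $(1-2\eta)^2(1+6\eta)>1+\eta$, Freedman's inequality bounds its probability by $e^{-(1+\eta)L}$. There are $O(\log T)$ rounds, so the probability of ever stopping with $l$ is $o(1)$.

If $g_i-g_j\ge(1-\eta/4)d$, failing to stop requires $M_n\le-\eta dn/2$. This has probability at most $e^{-cL}$.

Step 1 estimates $\Delta$ to within $\eta d/4$, except with probability $e^{-c\sqrt L}$. Call a round *regular* if step 1 is this accurate and step 2, if reached, stops. Given the past, a round is irregular with probability at most $\delta=e^{-c\sqrt L}$. A regular round with $d\le\Delta/(1+\eta)$ stops and returns $k$.

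Let $d_*$ be the first term of the sequence $L^{-1}(1+\eta)^{-r}$ that is at most $\Delta/(1+\eta)$. Then $d_*\ge\min\{1/L,\Delta/(1+\eta)^2\}$, and the $r$th round after $d_*$ is reached with probability at most $\delta^r$.

Summing geometric series, step 1 takes $O(\sqrt L/d_*^2)$ periods in expectation, and irregular rounds take $O(\delta L^2/d_*^2)$. At most one regular round reaches step 2. In expectation it runs $l$ there for at most $(1+o(1))\,2(1+6\eta)v_lL/d_*^2$ periods. This proves the first claim. If $\Delta\ge2T^{-1/2}$, then $d_*\ge T^{-1/2}$, so the rounds run out with probability at most $\delta$. ∎

### A.3. Proofs of Proposition 1 and Theorem 2

Put $w=T^{-1/2}(\log T)^{1/4}$ and $w'=T^{-1/2}(\log T)^{1/2}$. Let $y=q-r/T$, where $0<r=O(L\log T)$ is chosen below.

By Azuma's inequality, $\|\hat\theta-\theta\|\le L^{-1/5}$ except with probability $T^{-2}$. The exception costs $O(1)$, and we disregard it. A selected pair then contains an optimal rule, and the variance conditions of Lemmas 1 and 2 hold.

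When $g^*\ge a$, the expected number of switches between rules is $O(\log T)$. Each switch contributes a bias term of at most $D$. Including the estimation phase,
$$W^{\pi_\eta}(\theta)=\sum_kg_k\mathrm EN_k+O(\sqrt L\log T),\qquad\sum_k\mathrm EN_k=T-O(\sqrt L\log T).\tag{8}$$

If $g^*(\xi)\ge y$, then $g^*\ge a$ throughout the support of $\mathbf B$. We bound the probability that, in addition, $W^{\pi_\eta}(\mathbf B)<Ty$.

*Case 1: $g^*(\xi)>y+w$.* Consider any point in the support of $\mathbf B$. The random start and Lemma 1(i) give $\mathrm EN_k\ge cT/L$ for an optimal rule $k$. Lemmas 1 and 2, together with $\mathrm EN_l\le T$, give $(a-g_l)^+\mathrm EN_l=O(\sqrt{TL})$ for every $l$. By (8),
$$W^{\pi_\eta}\ge Ta+cwT/L-O(\sqrt{TL})\ge Ty .$$
So this case contributes nothing.

*Case 2: $g^*(\xi)\in[y,y+w]$ and $\Delta(\xi)<w'$.* This has probability $O(ww')=o(L\log T/T)$.

*Case 3: $\xi=\theta+x\mathbf 1$, with $g^*(\theta)=y$, $\Delta(\theta)\ge w'$ and $0\le x\le w$.* Let $k$ be optimal at $\theta$. Throughout the support of $\mathbf B$, rule $k$ remains optimal, and both $\Delta_l$ and $a-g_l$ equal $(1+o(1))\Delta_l(\theta)$ for $l\ne k$. The two lemmas and (8) give
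$$W^{\pi_\eta}(\mathbf B)\ge T(y+x)-U(\theta),\qquad U(\theta)=\sum_{l\ne k}\frac{2(\psi_l(\theta)+o(1))L}{\Delta_l(\theta)}+o(L\log T).$$
Here $\psi_l$ is bounded independently of $\eta$. If all other rules are at least $2\eta$ below both $k$ and $l$, this pair is selected, and we may take
$$\psi_l=\alpha_l\sigma_l^2+\alpha_0\,\nu_l(z_l)\Gamma_k(z_l)+O(\eta).$$
A shortfall requires $x<U(\theta)/T$. Since $p$ is uniformly continuous and $\int_{\Theta\cap\{\Delta\ge w'\}}U\,d\lambda_y=O(L\log T)$, this case contributes at most
$$\big(f(q)\,\mathrm E_y[U;\Delta\ge w']+o(L\log T)\big)/T .$$

We now evaluate this expectation. Terms with $\Delta_l\ge\eta$ contribute $O(L)$. Terms with $\Delta_l<\eta$ and a third rule within $3\eta$ of $g^*$ contribute $O(\eta)L\log T$, by the bound on joint densities.

For the remaining terms, use the coordinates $(g_k,g_l,\omega)$ and $\int_{w'}^\eta d\Delta/\Delta\sim\frac12\log T$. The two sides of the tie together contribute at most
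$$\Big(\int(\psi_k+\psi_l)\rho_{kl}\,d\omega+o(1)\Big)L\log T .$$
At a tie, $h_k=h_l$. Thus $\psi_k+\psi_l$ is, up to $O(\eta)$, the $\alpha$-weighted average of the three terms in (1). With our exponential weights, that average is at most $\kappa+\eta\log3$. By (6), $\mathrm E_y[U;\Delta\ge w']\le(C_\epsilon+O(\eta))L\log T$.

Finally, $\mathbb P_{\mathbf B}(g^*(\xi)\ge y)=1-\epsilon+(f(q)+o(1))r/T$. Choose $r=(C_\epsilon+K\eta)L\log T$ with $K$ a sufficiently large constant. Then $\mathbb P_{\mathbf B}(W^{\pi_\eta}(\mathbf B)\ge Ty)\ge1-\epsilon$, which proves Proposition 1.

For the satisficing $c\mu$ policy, the same three cases apply. In Case 3, $\sigma_k^2=q(c_k-q)+O(w)$, so Lemma 1 permits $\psi_l=q(c_l-q)^+1\{l<k\}$. At a tie, $\psi_k+\psi_l=\kappa$. This gives the upper bound in Theorem 2, and Proposition 2 gives the lower bound.

Under independence, $\prod_iF_i(q)=\epsilon$, $f(q)=\epsilon\sum_i\phi_i$, and $\int\rho_{ij}\,d\omega=\epsilon\phi_i\phi_j/f(q)$. Substituting in (6) gives the stated formula. ∎

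### A.4. Proof of Proposition 2

**Lemma 3 (From Regret to Percentiles).** *Fix $\eta\in(0,1/4)$. Let $r\to\infty$ with $r=O(\log^2T)$, and let $y=q-r/T$. Let $b$ be a function on $\Theta\cap\{g^*=y\}$ that vanishes where $\Delta<T^{-1/2+\eta}$, with $0\le b\le T^{1/2-\eta/2}$ and $\int b\,d\lambda_y=O(r)$. If*
$$\mathrm E_y\big[\mathrm E_\theta\min\{\Lambda_\theta,b(\theta)\}\big]\ge(1+\eta)r,$$
*then $\mathcal P^\pi\ge r-O(1)$.*

*Proof.* Let $b(\theta)>0$ and $\xi=\theta+x\mathbf 1$ with $0\le x\le b(\theta)/T$. Every $\theta'$ in the support of $\mathbf B$ is within $o(T^{-1/2})$ of $\theta$. It therefore has the same optimal rule, and $\Lambda_{\theta'}\ge(1-o(1))\Lambda_\theta$ on every history.

The laws of the history up to $H$ under $\theta$ and $\theta'$ have Kullback–Leibler divergence $O(T\|\theta-\theta'\|^2)=o(1)$. By Pinsker's inequality and (4),
$$W^\pi(\mathbf B)\le T(y+x)-\mathrm E_\theta\min\{\Lambda_\theta,b\}+o(b)+O(1).$$
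After enlarging $C_0$, we have $W^\pi(\mathbf B)<Ty+C_0$ whenever $0\le Tx<\mathrm E_\theta\min\{\Lambda_\theta,b\}-o(b)$.

These values of $\xi$ lie in $\{g^*\ge y\}$ and have probability at least $(f(q)(1+\eta)-o(1))r/T$. We may subtract this from the right side of (7), which then falls below $1-\epsilon$. Hence $Q^\pi\le Ty+C_0$. ∎

If $C_\epsilon=0$, Proposition 2 follows from (7). Otherwise fix a small $\eta$, take $y$ as in Lemma 3, and put
$$I=[T^{-1/2+\eta},T^{-\eta}],\qquad n_0=n_0(\Delta)=1/(L\Delta^2).$$
Call a function $e(\Delta)$ *negligible* if $\int_I|e(\Delta)|\,d\Delta/\Delta=o(\log T)$.

Consider adjacent rules, labeled 1 and 2. Let $\omega$ range over a compact subset of the open set $\{\rho_{12}>0\}$. Let $\theta^0=(y,y,\omega)$ be the tie point, and $\mathrm P_0$ the corresponding law. Near $\theta^0$, pairs used by neither rule have gaps bounded away from zero. Define
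$$\delta_j(\Delta)=\mathrm P_0(Z_j(H)<n_0).$$
Every visit to the state where the rules differ adds to $Z_1$ or $Z_2$. Since $n_0\le T^{1-2\eta}$, that state is visited at least $2n_0$ times with probability $1-o(1)$. Therefore
$$\delta_1+\delta_2\le1+o(1).\tag{9}$$

**Two alternatives.** Fix $j$, and let $i$ be the other rule. For an outcome $o$ of $z$, let $e_z(o)$ be the centered value of $R+h_j(S')$ at $\theta^0$. The argument for (3), applied across two parameters, shows that a perturbation $\dot\theta$ changes $g_j$ to first order by $\sum_z\nu_j(z)\sum_o\dot\theta_z(o)e_z(o)$.

- To obtain $\theta'$, multiply $\theta^0_z(o)$ by $1-\Delta e_z(o)/\tilde\sigma_j^2$, for $z=z_j$ only.
- To obtain $\theta''$, multiply it by $1-\Delta e_z(o)/\sigma_j^2$, for every $z$ used by $j$.

In both cases, adjust $m_{z_j}$ by $O(\Delta^2)$ so that $g_j=y-\Delta$. For $\theta''$, also adjust $m_{z_i}$ by $O(\Delta)$ so that $g_i=y$. Denote the resulting laws by $\mathrm P'$ and $\mathrm P''$.

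One-step log-likelihood ratios against $\mathrm P_0$ are $O(\Delta)$. Under $\theta'$, only $z_j$ has changed, and its divergence per use is $(1+o(1))\Delta^2/(2\nu_j(z_j)\tilde\sigma_j^2)$. Under $\theta''$, the $\nu_j$-average of the divergences per use is $(1+o(1))\Delta^2/(2\sigma_j^2)$.

Put
$$\Phi(\theta,v)=\mathrm P_\theta\big(\Lambda_\theta\ge2(1-3\eta)vL/\Delta\big).$$
In the next lemma the variances may be evaluated at $\theta^0$ or at the alternative. The two choices differ by a factor $1+O(\Delta)$, and the proof covers both.

**Lemma 4 (Behavior near a Tie).** *Up to negligible errors, (i) $\Phi(\theta',\tilde\sigma_j^2)\ge1-\delta_i$, and (ii) $\Phi(\theta'',\sigma_j^2)\ge\delta_j$.*

*Proof.* (i) Let $n_1=2(1-2\eta)\nu_j(z_j)\tilde\sigma_j^2L/\Delta^2$. Suppose $\Lambda_{\theta'}$ is below the threshold in $\Phi$. By (3), $N(z_j)<n_1$, and pairs outside both rules are used $O(L/\Delta)$ times. Hence $Z_i(H)<2n_1$.

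The event $\{Z_i(H)<n_0\}$ depends on the outcomes of $z_j$ only through the first $n_0$ of them. By Pinsker's inequality, its $\mathrm P'$-probability is at most $\delta_i+O(L^{-1/2})$.

Under $\mathrm P'$, the log-likelihood ratio of the first $n_1$ outcomes of $z_j$ has mean $(1-2\eta+o(1))L$ and variance $O(L)$. By Kolmogorov's inequality, its running maximum exceeds $(1-\eta)L$ with probability $O(1/L)$. A change of measure gives
$$\mathrm P'\big(n_0\le Z_i(H)<2n_1,\ N(z_j)<n_1\big)\le(\log T)^{1-\eta}\,\mathrm P_0(n_0\le Z_i(H)<2n_1)+O(1/L).$$
The law $\mathrm P_0$ does not depend on $\Delta$. For each value of $Z_i(H)$, the set of $\Delta$ with $n_0\le Z_i(H)<2n_1$ has $d\Delta/\Delta$-measure $O(\log L)$. The right side is therefore negligible, which proves (i).

(ii) Let $t_1=2(1-2\eta)\sigma_j^2L/\Delta^2$ and $t_*=T^{1-\eta}$. Then $t_1\le t_*$ and $\mathrm P(H<t_*)=o(1)$. Let the process continue beyond $H$, and let $\mathcal F_t$ be its history up to $t$.

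Say that $\Delta$ is *hit* if $Z_j(t_1)\ge n_0$. Say that it is *risky* if
$$\mathrm P_0(\Delta\text{ is hit}\mid\mathcal F_{n_0})\ge A:=(\log T)^{-1+\eta/2}.$$

We first show that $\mathrm P_0(\Delta\text{ is risky},\ Z_j(t_*)<n_0)$ is negligible. Consider a progression $\Delta^{(s)}=\Delta^{(0)}L^{-2s}$ in $I$. It has at most $\log T$ terms, and their time windows $(n_0,t_1]$ are disjoint and increasing. If $Z_j(t_*)<n_0(\Delta^{(s)})$, then no term from $s$ onward is hit.

By successive conditioning, the probability that $K$ risky terms occur from a given index onward, with none of them hit, is at most $(1-A)^K$. Take $K=\lceil2L/A\rceil$ and sum over starting indices. The expected number of risky terms with $Z_j(t_*)<n_0$ is then at most
$$K+(\log T)^2e^{-2L}=O\big(L(\log T)^{1-\eta/2}\big).$$
Integrating over $\log\Delta^{(0)}$, in an interval of length $2\log L$, proves negligibility.

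Thus $\mathrm P_0(\Delta\text{ is not risky})\ge\delta_j$, up to a negligible error. The same holds under $\mathrm P''$, since the divergence on $\mathcal F_{n_0}$ is $O(1/L)$.

Next, stop the process at $t_1$ or when $Z_j$ first reaches $n_0$, whichever is earlier. This time is at least $n_0$, and by then it is known whether $\Delta$ is risky and whether it is hit. Apply (5) under $\theta''$, with $F$ the divergence per use. With probability $1-o(1)$, the accumulated divergence at this time is at most $(1-2\eta+o(1))L$. The martingale part of the log-likelihood ratio has variance $O(L)$. So the log-likelihood ratio exceeds $(1-\eta)L$ with $\mathrm P''$-probability $o(1)$, and
$$\mathrm P''(\Delta\text{ is hit and not risky})\le(\log T)^{1-\eta}A+o(1)=o(1).$$

It follows that $\mathrm P''(Z_j(t_1)<n_0)\ge\delta_j$, up to a negligible error. On this event, (5) shows that $N(z_j)\ge(1-o(1))\nu_j(z_j)t_1$, apart from a set of probability $o(1)$. By (3), $\Lambda_{\theta''}\ge(1-o(1))\Delta t_1$, which exceeds the threshold in $\Phi$. ∎

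**Completing the proof.** Set $b=2DL/\Delta$ for $\Delta\in I$, and $b=0$ otherwise. Let $\theta_j(\omega,\Delta)$ be the point with $g_j=y-\Delta$, $g_i=y$ and remaining coordinates $\omega$. Since $\tilde\sigma_j^2\le\sigma_j^2\le D$, at this point
$$\mathrm E_\theta\min\{\Lambda_\theta,b\}\ge\frac{2(1-3\eta)L}{\Delta}\Big[\tilde\sigma_j^2\,\Phi(\theta,\tilde\sigma_j^2)+(\sigma_j^2-\tilde\sigma_j^2)\,\Phi(\theta,\sigma_j^2)\Big].\tag{10}$$

Choose a continuous $\chi$, compactly supported in $\{\rho_{12}>0\}$, with $0\le\chi\le\rho_{12}$ and $\int(\rho_{12}-\chi)\,d\omega\le\eta$. On the support of $\chi$, the density of $(\omega,\Delta)$ under $\mathrm E_y$ is at least $\chi(\omega)-o(1)$, on each side of the tie.

Each of $\theta'$ and $\theta''$ has the form $\theta_j(\omega+\Delta J(\omega),\Delta)$ for a smooth $J$. The map $\omega\mapsto\omega+\Delta J(\omega)$ is $O(\Delta)$-close to the identity in $C^1$. Hence, in the integral of the bracket in (10) against $\chi$, we may evaluate the first term at $\theta'$ and the second at $\theta''$, at a cost of $o(1)$.

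By Lemma 4 and (9), the two brackets for $j=1,2$ then sum, up to a negligible error, to at least
$$\delta_1\sigma_1^2+\delta_2\sigma_2^2+(1-\delta_1-\delta_2)(\tilde\sigma_1^2+\tilde\sigma_2^2)\ \ge\ \kappa-o(1).$$
Different ordered pairs of best and second-best rules occupy disjoint regions, and $\int_Id\Delta/\Delta=(\frac12-2\eta)\log T$. Summing over pairs and using (6),
$$\mathrm E_y\big[\mathrm E_\theta\min\{\Lambda_\theta,b\}\big]\ge(C_\epsilon-O(\eta))L\log T .$$
Apply Lemma 3 with $r=(C_\epsilon-K\eta)L\log T$, for a sufficiently large constant $K$, and let $\eta\downarrow0$. ∎

### A.5. Proof of Theorem 3

Since $C_\epsilon>0$, some two classes, say 1 and 2, have $\rho_{12}$ bounded away from zero on a small closed box of values of $\omega$. (With only two classes, this box is a single point.) Put $\eta=(1/2-\vartheta)/7$, and take $y$ as in Lemma 3.

Consider the rectangle
$$g_1-y\in[0,T^{-1/2-\eta}],\qquad g_2-y\in[T^{-2\eta},2T^{-2\eta}].$$
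Its area is $T^{-1/2-3\eta}$. By Markov's inequality, for at least half of the box there is a point $\theta'$ of this rectangle with regret $O(T^{\vartheta+1/2+3\eta})$. At $\theta'$, each period not spent on class 2 costs at least $T^{-2\eta}/2$. Hence $\mathrm E_{\theta'}[H-N_2]=O(T^{1-2\eta})$.

For such $\omega$, let $\theta=(y,y-\Delta,\omega)$ with $\Delta\in[T^{-2\eta},T^{-\eta}]$. Put $n_1=c'\log T/\Delta^2$ and
$$E=\{N_2<n_1,\ H\ge2T^{1-\eta}\}.$$
Since $n_1\le T^{1-\eta}$, Markov's inequality gives $\mathrm P_{\theta'}(E)=O(T^{-\eta})$.

The event $E$ is determined by $H$ and the history stopped at $H$ or at the $n_1$th use of class 2. The divergence between $\theta$ and $\theta'$ for these data is $O(T^{-2\eta})+O(c'\log T)$. The data-processing inequality therefore gives
$$\mathrm P_\theta(E)\,(\eta\log T-O(1))\le O(c'\log T)+O(1).$$
For small $c'$, we get $\mathrm P_\theta(E)\le1/4$, and so $\mathrm P_\theta(\Lambda_\theta\ge\Delta n_1)\ge1/2$.

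Take $b=\Delta n_1$ at these points and $b=0$ elsewhere. Integrating over $\omega$ and $\Delta$ gives $\mathrm E_y[\mathrm E_\theta\min\{\Lambda_\theta,b\}]\ge c\log^2T$, with $c$ independent of $r$. Lemma 3 with $r=\frac c2\log^2T$ proves the bound.

Finally, by time $t$, UCB1 uses a class with gap $\Delta$ at most $O(1+\log t/\Delta^2)$ times in expectation (Auer et al. 2002). Its regret is thus $O(\sum_{l:\Delta_l>0}\min\{T\Delta_l,\log T/\Delta_l\})$, whose average under $p$ is $O(\log^2T)$. The Bayes-optimal policy has no larger average regret. ∎
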